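# Sharp Limits of Higher-Order Mixed Symmetric Duality for Polynomial Kernels

Claude

*Autonomous unpublished manuscript*

We study what a mixed symmetric dual pair can gain from derivatives of order at most $r$ at one point. Weak duality is required for all kernels whose sections are polynomials of degree at most $d$, convex in the Wolfe block and pseudoconvex in the Mond–Weir block. Here $d$ is even, $2\le r<d$, and the usual sign constraints are imposed. In the Wolfe block, near a nondegenerate interior minimizer, the best asymptotic ratio of certified error to true error is $1/\sigma_{d,r}$, where $\sigma_{d,r}=(2\tau^2-\tau^4)e^{O(r^{-2/3})}$ and $\tau=r/d$. An explicit pair attains it. In a Mond–Weir block with at least two variables, a finite ratio can be guaranteed if and only if $r\ge 2\lceil d/4\rceil-1$. With one variable, the condition is $r=d-1$.

## 1. Introduction

A dual program is useful because each of its feasible points certifies a bound on the primal optimum. The feasible points of a first-order dual can be as hard to locate as the optimum itself. Duals of second and higher order enlarge the feasible set by means of a correction term built from further derivatives. It is natural to ask how good the resulting bounds can be, and how many derivatives they require.

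Symmetric duality for nonlinear programs goes back to Dantzig et al. [1], and Mond and Schechter [2] extended it to objectives containing support functions. Chandra et al. [3] and Yang et al. [4] joined a Wolfe block and a Mond–Weir block in one mixed pair. Mangasarian [5] introduced duals of second and higher order. Nondifferentiable second-order symmetric pairs were given by Hou and Yang [6] and by Gulati and Gupta [7].

Agarwal et al. [8] combined the last two pairs, assuming second-order $F$-convexity in one block and second-order $F$-pseudoconvexity in the other. They asked about an extension to the higher-order multiobjective programs of [9]. Later, Ahmad et al. [10] studied a higher-order mixed pair under higher-order $F$-convexity and $F$-pseudoconvexity. These hypotheses assume that the correction term is compatible with the kernel. They do not say which correction terms work for a given class of kernels.

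For convex polynomials, Ahmadi et al. [11] showed that a multiple, of order $d^{-2}$, of the Hessian at one point gives a global quadratic minorant. Slot et al. [12] used this in a polynomial-time algorithm, and ter Voert and de Klerk [13] found the best constant in the underlying integral inequality. For quasiconvex polynomials, Ahmadi et al. [14] showed that those of odd degree are functions of one linear form.

In this paper, we prove lower bounds for all correction terms of order $r$, for polynomial sections of degree at most $d$, and we construct terms that meet them. The two blocks of [8] behave differently. In the convex block the accuracy improves gradually with $r/d$, and we find its best asymptotic value at nondegenerate interior minimizers (Theorems 3.2 and 3.4). In the pseudoconvex block there is a threshold order (Theorem 3.8). Below it, even a strictly convex quadratic with an interior minimizer has no feasible dual point based anywhere except at that minimizer. From the threshold on, the error can be certified up to a constant factor near every nondegenerate interior minimizer. The threshold drops from $d-1$ to about $d/2$ when a second variable is present.

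The value of $\sigma_{d,2}$ is a classical Christoffel function computation, a weighted analogue of the one in [13]. We know of no earlier result giving the dependence on $r$ or the pseudoconvex threshold.

## 2. Preliminaries

Throughout, $d\ge4$ is even and, unless stated otherwise, $2\le r\le d-1$. The support function of a nonempty compact convex set $C$ is $S(x\mid C)=\max\{x^Tw:w\in C\}$.

*Definition 2.1.* A function $\psi$ on $\mathbb R^n$ is *quasiconvex* if its sublevel sets are convex. It is *pseudoconvex* if it is differentiable and $\nabla\psi(u)^T(x-u)\ge0$ implies $\psi(x)\ge\psi(u)$. It is a *ridge function* if it is a function of one linear form. We write $\mathcal C_d$ and $\mathcal P_d$ for the convex and the pseudoconvex polynomials of degree at most $d$.

Pseudoconvex functions are quasiconvex, and so are pointwise limits of quasiconvex functions. A quasiconvex polynomial $\psi$ has two further standard properties:

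(Q1) If $\psi(x)\le\psi(u)$, then $\nabla\psi(u)^T(x-u)\le0$.

(Q2) If $\psi$ is bounded above on one ray, then it is bounded above on every ray with the same direction.

The second holds because a closed convex set containing a ray contains the parallel ray from each of its points.

*Definition 2.2.* A *rule of order $r$* on $\mathbb R^n$ assigns to each polynomial $\psi$ and point $u$ a differentiable function $h:\mathbb R^n\to\mathbb R$ with $h(0)=0$ and $\nabla h(0)=0$. The function $h$ may depend in any way on $u$ and on the derivatives of $\psi$ at $u$ of orders $0,\dots,r$, but on nothing else. Put
$$a(\psi,u,q)=\nabla\psi(u)+\nabla h(q),\qquad V(\psi,u,q)=\psi(u)+h(q)-q^T\nabla h(q).\tag{2.1}$$
The Wolfe and Mond–Weir bounds at $u$ are
$$B_W(\psi,u)=\sup_q\{V-u^Ta: a\ge0\},\qquad B_M(\psi,u)=\sup_q\{V: a\ge0,\ u^Ta\le0\},\tag{2.2}$$
with $\sup\emptyset=-\infty$.

*Definition 2.3.* A rule is *W-valid* if $B_W(\psi,u)\le\inf_{x\ge0}\psi(x)$ for all $\psi\in\mathcal C_d$ and all $u$. It is *M-valid* if $B_M(\psi,u)\le\inf_{x\ge0}\psi(x)$ for all $\psi\in\mathcal P_d$ and all $u$.

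*Definition 2.4.* A polynomial $\psi\in\mathcal P_d$ is *regular* if it has a minimizer $\bar x$ in the interior of $\mathbb R^n_+$ with $\nabla^2\psi(\bar x)$ positive definite. For $u\ne\bar x$, the *loss* of a rule is
$$L_W(\psi,u)=\frac{\psi(u)-B_W(\psi,u)}{\psi(u)-\psi(\bar x)},\tag{2.3}$$
and $L_M$ is defined likewise. Thus the loss is the ratio of the certified error to the true error.

*Definition 2.5.* The *damped rule* of order $r$ with parameter $\sigma\in(0,1]$ is as follows. If $A=\nabla^2\psi(u)$ is not positive definite, set $h=0$. Otherwise put $\|q\|=(q^TAq)^{1/2}$, and let $\gamma_j$ be the Frobenius norm of the $j$th derivative of $\xi\mapsto\psi(u+A^{-1/2}\xi)$ at $0$. Let $\gamma=\max_{3\le j\le r}\gamma_j^{1/(j-2)}$, with $\gamma=0$ if $r=2$. Set
$$h(q)=\omega(\|q\|),\qquad \omega(t)=\frac{\sigma t^2}{2(1+\Gamma t)},\qquad \Gamma=\frac{16\gamma}{\sigma}.\tag{2.4}$$

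The quantity $\gamma$ is modeled on that of Smale [15], and the form of $h$ on the minorants of self-concordant functions [16]. By the Cauchy–Schwarz inequality,
$$|\nabla^j\psi(u)[\xi,\dots,\xi]|\le\gamma^{j-2}\|\xi\|^j,\qquad 3\le j\le r.\tag{2.5}$$
Since $\omega''=\sigma(1+\Gamma t)^{-3}$, the function $h$ is convex. Direct computation gives
$$\omega'(t)=\frac{\sigma t(2+\Gamma t)}{2(1+\Gamma t)^2},\qquad \gamma\omega'(t)\le\frac{\sigma^2}{32},\qquad t\omega'(t)-\omega(t)=\frac{\sigma t^2}{2(1+\Gamma t)^2}\ge\frac{\omega'(t)^2}{2\sigma}.\tag{2.6}$$

*Definition 2.6.* For $2\le r\le d$, let $\mathcal A_{d,r}$ be the set of polynomials $P$ of degree at most $d-2$ that are nonnegative on $\mathbb R$ and satisfy $P(t)=1+O(t^{r-1})$ at $0$. Put
$$I(P)=2\int_0^1(1-t)P(t)\,dt,\qquad \sigma_{d,r}=\inf\{I(P):P\in\mathcal A_{d,r}\}.\tag{2.7}$$
The numbers $\sigma_{d,r}$ are nondecreasing in $r$, and $\sigma_{d,d-1}=\sigma_{d,d}=1$.

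We use the following facts about Jacobi polynomials [17, Chapters 3 and 4]. The orthogonal polynomial $U$ of degree $N\ge1$ for the weight $t^s(1-t)$ on $[0,1]$ has zeros $0<t_1<\dots<t_N<1$ and satisfies
$$t(1-t)U''+\big(s+1-(s+3)t\big)U'+N(N+s+2)U=0.\tag{2.8}$$
There are Gauss weights $\kappa_i>0$ such that
$$\int_0^1R(t)\,t^s(1-t)\,dt=\sum_{i=1}^N\kappa_iR(t_i)\qquad\text{whenever }\deg R\le2N-1.\tag{2.9}$$
For $s=0$, the orthonormal polynomial of degree $j$ has squared value $2j+2$ at $0$.

## 3. Higher-Order Mixed Nondifferentiable Symmetric Dual Programs

Let $f(x^1,y^1)$ and $g(x^2,y^2)$ be real kernels, where $x^i\in\mathbb R^{n_i}$ and $y^i\in\mathbb R^{m_i}$. Let $C_i\subset\mathbb R^{n_i}$ and $D_i\subset\mathbb R^{m_i}$ be nonempty compact convex sets. The *sections* of the data are
$$\begin{aligned}\psi_1&=f(\cdot,v^1)+(\cdot)^Tw^1,&\qquad \chi_1&=-f(x^1,\cdot)+(\cdot)^Tz^1,\\ \psi_2&=g(\cdot,v^2)+(\cdot)^Tw^2,&\qquad \chi_2&=-g(x^2,\cdot)+(\cdot)^Tz^2.\end{aligned}\tag{3.1}$$
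The data are *admissible* if $\psi_1,\chi_1\in\mathcal C_d$ and $\psi_2,\chi_2\in\mathcal P_d$ for all $x^i,v^i\ge0$, $w^i\in C_i$ and $z^i\in D_i$. Fix one rule for each of the four sections, and consider the following pair.

**Primal problem (HP)**

minimize
$$G=S(x^1\mid C_1)+S(x^2\mid C_2)-V(\chi_1,y^1,p^1)+(y^1)^Ta(\chi_1,y^1,p^1)-V(\chi_2,y^2,p^2),\tag{3.2}$$
subject to
$$a(\chi_i,y^i,p^i)\ge0,\quad z^i\in D_i,\quad x^i\ge0\quad(i=1,2),\qquad (y^2)^Ta(\chi_2,y^2,p^2)\le0.\tag{3.3}$$

**Dual problem (HD)**

maximize
$$H=-S(v^1\mid D_1)-S(v^2\mid D_2)+V(\psi_1,u^1,q^1)-(u^1)^Ta(\psi_1,u^1,q^1)+V(\psi_2,u^2,q^2),\tag{3.4}$$
subject to
$$a(\psi_i,u^i,q^i)\ge0,\quad w^i\in C_i,\quad v^i\ge0\quad(i=1,2),\qquad (u^2)^Ta(\psi_2,u^2,q^2)\le0.\tag{3.5}$$

The sign constraints on $x^i$ and $v^i$ are conditions (A)–(D) of [8] for the functional $F(x,u;a)=a^T(x-u)$. The first theorem reduces the study of this pair to that of a single section.

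**Theorem 3.1** (Weak duality). *The inequality $G\ge H$ holds for all admissible data and all feasible solutions if and only if the rules for $\psi_1,\chi_1$ are W-valid and the rules for $\psi_2,\chi_2$ are M-valid.*

*Proof.* If the rules are valid, then
$$H-G\le\sum_{i=1}^2\big[\psi_i(x^i)+\chi_i(v^i)-S(x^i\mid C_i)-S(v^i\mid D_i)\big].$$
This is at most $0$, because $\psi_i(x^i)+\chi_i(v^i)=(x^i)^Tw^i+(v^i)^Tz^i$.

Conversely, let all four sets be $\{0\}$. Let one kernel be $\psi(x^i)$ or $-\psi(y^i)$, with $\psi$ in the class prescribed for that block, and let the other kernel be zero. One section is then $\psi$, and the other three are constant. Set the vectors $p^i,q^i$ of the constant sections equal to zero. The inequality $G\ge H$ becomes the inequality of Definition 2.3 for the remaining rule. □

**Theorem 3.2** (The extremal constant). *The numbers in (2.7) satisfy the following.*

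(i) *If $r\le d-2$ is even, then $\sigma_{d,r}=1-2\sum_{i=1}^N\kappa_it_i^{-s}$, where $s=r-1$ and $N=(d-r)/2$ in (2.9).*

(ii) *$\sigma_{d,2}=8/(d(d+2))$.*

(iii) *There is an absolute constant $c$ such that, for $2\le r\le d$ and $\tau=r/d$,*
$$\left|\log\frac{\sigma_{d,r}}{2\tau^2-\tau^4}\right|\le c\,r^{-2/3}.\tag{3.6}$$

The point $\tau^2$ is familiar from Lorentz's theory of incomplete polynomials [18] and as a limit of smallest Jacobi zeros [19]. We prove the uniform estimates that are needed here.

*Proof.* (i) Each $P\in\mathcal A_{d,r}$ has the form $1-t^sR$, with $\deg R\le2N-1$ and $R(t_i)\le t_i^{-s}$. By (2.9),
$$I(P)\ge1-2\sum_i\kappa_it_i^{-s},$$
with equality if $P$ vanishes at every $t_i$.

Normalize $U=\prod_i(1-t/t_i)$. All derivatives of $U^{-2}$ are positive on $(-\infty,t_1)$. Write $U^{-2}=\sum_jc_jt^j$ for $|t|<t_1$, and put
$$P_*(t)=U(t)^2\sum_{j<s}c_jt^j.\tag{3.7}$$
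The sum is positive for $t\ge0$. For $t<0$ it is at least $U(t)^{-2}$ by Taylor's theorem, since $s$ is odd. Also $\deg P_*=d-2$ and $P_*=1+O(t^s)$. Hence $P_*\in\mathcal A_{d,r}$, and it attains equality.

(ii) For $r=2$ we have $P_*=U^2$. So $\sigma_{d,2}$ is the minimum of $I(R^2)$ over $\deg R<d/2$ with $R(0)=1$. Expanding $R$ in the orthonormal polynomials for the weight $1-t$ gives
$$\sigma_{d,2}=2\Big/\sum_{j<d/2}(2j+2)=\frac8{d(d+2)}.$$

(iii) First let $r\le d-2$ be even. Put
$$\alpha=\frac{s^2}{(d+1)^2},\qquad Y=t^{s/2}(1-t)U,\qquad \vartheta=t\frac{d}{dt}.$$
Since $2N+s=d-1$, equation (2.8) becomes
$$\vartheta^2Y=\Omega Y,\qquad \Omega(t)=\frac{s^2(1-t/\alpha)}{4(1-t)}.\tag{3.8}$$

We begin with the lower bound. Both $Y$ and $\vartheta Y$ are positive for small $t>0$. They stay positive on $(0,\alpha]$, where $\Omega\ge0$, so $t_1>\alpha$. As $\Omega$ is decreasing, $(\vartheta Y)^2-\Omega Y^2$ is nondecreasing, and it tends to $0$ at $0$. Therefore
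$$\vartheta Y/Y\ge\sqrt\Omega\ge\tfrac s2\sqrt{1-t/\alpha}\qquad\text{on }(0,\alpha].$$
For $t=\alpha x$ with $0<x\le1$, it follows that
$$1-P_*(t)=U(t)^2\sum_{j\ge s}c_jt^j\le\frac{x^sU(t)^2}{U(\alpha)^2}\le\frac{Y(t)^2}{Y(\alpha)^2}\le\exp\Big(-\frac{2s}3(1-x)^{3/2}\Big).\tag{3.9}$$
Call the last expression $E(x)$, and let $\varepsilon_s=\int_0^1E(x)\,dx$. Then $\varepsilon_s\le\varepsilon_1<1$ and $\varepsilon_s=O(s^{-2/3})$. Both $1-t$ and $1-E(t/\alpha)$ are decreasing, so Chebyshev's integral inequality yields
$$\sigma_{d,r}\ge2\int_0^\alpha(1-t)\big(1-E(t/\alpha)\big)\,dt\ge(1-\varepsilon_s)(2\alpha-\alpha^2).\tag{3.10}$$

For the upper bound we use the Chebyshev–Markov–Stieltjes interpolation argument. Let $R$, of degree at most $2N-2$, interpolate $t^{-s}$ once at $t_1$ and twice at each other $t_i$. Divided differences of order $j$ of $t^{-s}$ at positive points have sign $(-1)^j$. Thus Newton's interpolation formula gives $R\ge0$ on $[0,t_1]$, and its remainder gives $R\ge t^{-s}$ on $[t_1,1]$. By (2.9), $\sum_i\kappa_it_i^{-s}\ge(1-t_1)^2/2$, and so
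$$\sigma_{d,r}\le2t_1-t_1^2.\tag{3.11}$$

We claim that $t_1\le\alpha e^{3\delta}$, where $\delta=(\pi/s)^{2/3}$. We may assume $\alpha e^{3\delta}<1$. When $\log(t/\alpha)\in[\delta,3\delta]$, we have $-\Omega\ge s^2\delta/4=(\pi/(2\delta))^2$. Sturm's comparison theorem, in the variable $\log t$, gives a zero of $Y$ in this range. This proves the claim.

The function $\Lambda(t)=2t-t^2$ satisfies $|\log(\Lambda(t)/\Lambda(t'))|\le|\log(t/t')|$ on $(0,1]$, and $|\log(\alpha/\tau^2)|=O(1/r)$. Hence (3.10) and (3.11) give (3.6) for even $r\le d-2$. For $r=d$ the left side of (3.6) is zero. Odd $r$ follow from $\sigma_{d,r-1}\le\sigma_{d,r}\le\sigma_{d,r+1}$. □

For regular $\psi$ and $u\neq\bar x$ near $\bar x$, let $A=\nabla^2\psi(u)$ and $\lambda=(\nabla\psi(u)^TA^{-1}\nabla\psi(u))^{1/2}$. As $u\to\bar x$, Taylor's theorem gives
$$\lambda\to0,\qquad\psi(u)-\psi(\bar x)=(1+o(1))\,\lambda^2/2.\tag{3.12}$$

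**Lemma 3.3.** *For the damped rule and every regular $\psi\in\mathcal P_d$, both $L_W(\psi,u)$ and $L_M(\psi,u)$ have upper limit at most $1/\sigma$ as $u\to\bar x$.*

*Proof.* Since $\Gamma$ is bounded near $\bar x$, the equation $\omega'(t)=\lambda$ has a solution $t=(1+o(1))\lambda/\sigma$. Put $q=-tA^{-1}\nabla\psi(u)/\lambda$. Then $a(\psi,u,q)=0$, so $q$ is feasible in both parts of (2.2). By (2.6), $\psi(u)-V=(1+o(1))\lambda^2/(2\sigma)$. Now use (3.12). □

**Theorem 3.4** (Best loss in the Wolfe block). *Let $n\ge1$ and $2\le r\le d-1$.*

(i) *For every W-valid rule of order $r$ on $\mathbb R^n$ and every regular $\psi\in\mathcal C_d$,*
$$\liminf_{u\to\bar x}L_W(\psi,u)\ge1/\sigma_{d,r}.\tag{3.13}$$

(ii) *The damped rule is W-valid if and only if $\sigma\le\sigma_{d,r}$. For $\sigma=\sigma_{d,r}$, its loss $L_W$ tends to $1/\sigma_{d,r}$ for every regular $\psi\in\mathcal C_d$.*

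*Proof.* (i) We construct a convex polynomial that the rule cannot distinguish from $\psi$ at $u$, and bound its minimum from above.

For $u\ne\bar x$ near $\bar x$, choose a matrix $Z$ with $Z^TAZ=\mathrm{Id}$ and $Z^T\nabla\psi(u)=-\lambda e_1$. These matrices are bounded as $u\to\bar x$. The Taylor polynomial of degree $r$ of $\lambda^{-2}(\psi(u+\lambda Z\xi)-\psi(u))$ at $\xi=0$ is
$$-\xi_1+\tfrac12|\xi|^2+E_u(\xi).\tag{3.14}$$
Here $|\cdot|$ is the Euclidean norm, and $E_u$ consists of terms of degrees $3,\dots,r$ with coefficients $O(\lambda)$.

Fix $P\in\mathcal A_{d,r}$ and $\varepsilon\in(0,1)$, and put $T=1/I(P)$. Define $\phi$ by $\phi(0)=0$, $\phi'(0)=-1$ and $\phi''(t)=P(t/T)$. Then $\phi$ is convex, $\phi(t)=-t+t^2/2+O(t^{r+1})$, and $\phi(T)=-T/2$. Let
$$\Psi(\xi)=(1-\varepsilon)\Big(\phi(\xi_1)+\tfrac12\sum_{i\ge2}\xi_i^2\Big)+\varepsilon\Big(-\xi_1+\tfrac12|\xi|^2+|\xi|^d\Big).\tag{3.15}$$
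The least eigenvalue of $\nabla^2\Psi(\xi)$ is at least $\varepsilon(1+|\xi|^{d-2})$. The norm of $\nabla^2E_u(\xi)$ is at most $O(\lambda)(1+|\xi|^{d-2})$, uniformly in $\xi$. Thus $\Psi+E_u$ is convex for $u$ close to $\bar x$. Since $r<d$, its Taylor polynomial of degree $r$ is (3.14).

Define $\tilde\psi\in\mathcal C_d$ by
$$\tilde\psi(u+\lambda Z\xi)=\psi(u)+\lambda^2(\Psi+E_u)(\xi).$$
It has the same derivatives as $\psi$ at $u$ up to order $r$. The point $u+\lambda TZe_1$ tends to $\bar x$, so it eventually lies in $\mathbb R^n_+$. Validity gives
$$B_W(\psi,u)=B_W(\tilde\psi,u)\le\psi(u)+\lambda^2\big(\Psi(Te_1)+o(1)\big).$$
By (3.12), $\liminf L_W\ge-2\Psi(Te_1)$. The right side tends to $1/I(P)$ as $\varepsilon\to0$. Taking the supremum over $P$ proves (3.13).

(ii) By (i) and Lemma 3.3, it suffices to prove validity when $\sigma\le\sigma_{d,r}$.

Let $P=1+\sum_{j\ge1}b_jt^j$ be nonnegative on $\mathbb R$ and of degree at most $d-2$, and put $\beta=\sum_{j=1}^{r-2}|b_j|$. Since $|t|^j\le1+t^{d-2}$ for these $j$,
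$$\frac1{1+\beta}\Big(P+\beta(1+t^{d-2})-\sum_{j=1}^{r-2}b_jt^j\Big)\in\mathcal A_{d,r}.$$
As $I(1)=1$ and $I(t^j)\le1/3$ for $j\ge1$, we obtain
$$I(P)\ge\sigma_{d,r}-2\beta.\tag{3.16}$$

Now let $\psi\in\mathcal C_d$, and put $\Delta(\xi)=\psi(u+\xi)-\psi(u)-\nabla\psi(u)^T\xi\ge0$. We claim that $\Delta\ge h$. We may assume that $A$ is positive definite and that $\rho=\|\xi\|>0$. Take
$$P(t)=\rho^{-2}\xi^T\nabla^2\psi(u+t\xi)\xi,\qquad\text{so that}\qquad\Delta(\xi)=\rho^2I(P)/2.$$
If $\gamma\rho\le1$, then (2.5) gives $\beta\le e^{\gamma\rho}-1\le2\gamma\rho$. Hence (3.16) yields
$$\Delta(\xi)\ge\tfrac12\rho^2(\sigma-4\gamma\rho)=\tfrac12\sigma\rho^2(1-\eta),\qquad\eta=\Gamma\rho/4.\tag{3.17}$$
This also holds if $\gamma\rho>1$, when the right side is negative. Apply it to $\theta\xi$ with $\theta=1/(1+2\eta)$. By convexity,
$$\Delta(\xi)\ge\frac{\Delta(\theta\xi)}{\theta}\ge\frac{\sigma\rho^2(1+\eta)}{2(1+2\eta)^2}\ge\frac{\sigma\rho^2}{2(1+4\eta)}=h(\xi),$$
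which proves the claim.

Finally, $h(\xi)\ge h(q)+\nabla h(q)^T(\xi-q)$ for every $q$. Therefore
$$\psi(x)\ge V(\psi,u,q)+a(\psi,u,q)^T(x-u).\tag{3.18}$$
For $x\ge0$ and $a\ge0$, the right side is at least $V-u^Ta$. □

For the Mond–Weir block, define
$$\mu=\mu(n,d)=\begin{cases}d-1,&n=1,\\ 2\lceil d/4\rceil-1,&n\ge2.\end{cases}\tag{3.19}$$
For $n\ge2$ this is the largest odd integer not exceeding $d/2$. The factor of two comes from the next lemma, which is sharp for $(x+y^2)^m$.

**Lemma 3.5.** *Let $\Phi$ be a quasiconvex polynomial on $\mathbb R^2$ that is not a ridge function. If $\Phi(x,0)=x^m$ with $m$ odd, then $\deg\Phi\ge2m$.*

*Proof.* The coefficient of $y^m$ in $\Phi(x+cy,y)$ is a monic polynomial of odd degree $m$ in $c$. After such a substitution, we may therefore assume that $y^m$ does not occur in $\Phi$.

Write $\Phi=\sum_{i\le k}c_i(y)x^i$ with $c_k\not\equiv0$, so that $k\ge m$. The polynomial
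$$\Phi_1(x,y)=\lim_{t\to\infty}t^{-k}\Phi(tx,y)=c_k(y)x^k$$
is quasiconvex. By (Q2), $\Phi$ is bounded above on every ray with direction $(-1,0)$, so $\Phi_1\le0$ for $x\le0$. If $k$ were even, some horizontal restriction of $\Phi_1$ would be a negative multiple of $x^k$, which is not quasiconvex. Thus $k$ is odd.

Since $\Phi_1$ vanishes on the line $x=0$, (Q2) shows that it is bounded above on the lines $x=\pm1$. So $c_k$ is bounded, hence constant. It follows that $k=m$ and $c_m=1$.

As $\Phi$ depends on $y$, the number
$$l=\max\{\deg c_i/(m-i): i<m,\ c_i\not\equiv0\}$$
is positive. Consider the quasiconvex polynomial
$$\Phi_2(x,y)=\lim_{t\to\infty}t^{-lm}\Phi(t^lx,ty)=x^m+\sum_{i<m}b_ix^iy^{l(m-i)}.\tag{3.20}$$
Here $b_i$ is the corresponding coefficient of $\Phi$, and is zero unless $l(m-i)$ is an integer. Some $b_i$ is nonzero. On every horizontal line, $\Phi_2$ is quasiconvex and tends to $-\infty$ as $x\to-\infty$, so it is nondecreasing in $x$.

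Suppose $b_0=0$. Then $\Phi_2(0,\cdot)=0$. For each $x>0$, the polynomial $\Phi_2(x,\cdot)$ is nonnegative and, by (Q2), bounded above. It is therefore constant, which forces all $b_i$ to vanish. Hence $b_0\ne0$. Consequently $lm$ is an integer and $\deg\Phi\ge lm$. Also $l\ne1$, because $y^m$ does not occur in $\Phi$.

It remains to show that $l$ is an integer, and we may assume $m\ge3$. If $b_1=0$, then $\nabla\Phi_2(0,1)=(0,lmb_0)\neq0$. By (Q1), the set $\{\Phi_2\le\Phi_2(0,1)\}$ then lies on one side of the line $y=1$. This is impossible, since the set meets every horizontal line. So $b_1\ne0$, and $l(m-1)$ is an integer. Thus $l$ is an integer, and $l\ge2$. □

We next define a class $\mathcal Q$ of nonconstant polynomials in one variable. For $n=1$, it consists of all nonconstant quasiconvex polynomials of degree at most $d$. For $n\ge2$, it consists of the nonconstant restrictions $\Phi(\cdot,0)$, where $\Phi$ is a quasiconvex polynomial on $\mathbb R^2$ of degree at most $d$ that is not a ridge function. In both cases $\mathcal Q$ is invariant under $\phi(t)\mapsto c\phi(bt)$ for $c>0$ and $b\ne0$.

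**Lemma 3.6.** *Every nonconstant limit of members of $\mathcal Q$ belongs to $\mathcal Q$. Moreover, if $\phi\in\mathcal Q$, $\phi(0)=0$, and the highest or the lowest nonzero term of $\phi$ has odd degree $m$, then $m\le\mu$.*

*Proof.* The first assertion is clear for $n=1$. Let $n\ge2$, and let $\phi_k=\Phi_k(\cdot,0)\to\phi$, with $\Phi_k$ as in the definition and $\phi$ nonconstant. We normalize the $\Phi_k$ so that their limit is not a ridge function.

Let $|\cdot|_\infty$ be the maximum norm on $[-1,1]^2$, and fix $K>\sup_k\max_{[-1,1]}|\phi_k|$. Write $\Phi^{b,c}(x,y)=\Phi(x+by,cy)$. The set
$$X_k=\{(b,c):|\Phi_k^{b,c}|_\infty\le K\}$$
is closed and contains a neighborhood of the origin.

Suppose $X_k$ is unbounded, and let $e$ be a limiting direction of an unbounded sequence in it. Then $|\Phi_k((x,0)+te)|\le K$ for $|x|\le1$ and all real $t$. Hence $\Phi_k((x,0)+te)=\phi_k(x)$ identically. If $e$ is horizontal, $\phi_k$ is constant, and otherwise $\Phi_k$ is a ridge function. Both are excluded, so $X_k$ is compact.

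Choose $(b_k,c_k)\in X_k$ with $c_k>0$ maximal, and replace $\Phi_k$ by $\Phi_k^{b_k,c_k}$. This leaves $\phi_k$ unchanged. Now $|\Phi_k|_\infty\le K$, while maximality gives $|\Phi_k^{b,2}|_\infty>K$ for every $b$. A subsequence converges to a quasiconvex polynomial $\Phi$ with $\Phi(\cdot,0)=\phi$ and $|\Phi^{b,2}|_\infty\ge K$ for every $b$.

If $\Phi$ were a ridge function, it would equal $\phi(x+\eta y)$ for some $\eta$. Then $\Phi^{-2\eta,2}=\phi(x)$ would have norm less than $K$. Thus $\phi\in\mathcal Q$.

For the second assertion, the term in question is the limit of $b^{-m}\phi(bt)$ as $b\to\infty$ or $b\to0^+$. Hence $t^m\in\mathcal Q$. This gives $m\le d-1$ if $n=1$, and $2m\le d$ by Lemma 3.5 if $n\ge2$. □

**Lemma 3.7.** *Let $r\ge\max\{2,\mu\}$. There are $\varepsilon,\Theta>0$ such that every*
$$\phi(t)=-t+\tfrac12t^2+\sum_{j\ge3}b_jt^j\in\mathcal Q\quad\text{with}\quad|b_j|\le\varepsilon\ \ (3\le j\le r)\tag{3.21}$$
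*satisfies $\phi\ge-\Theta$ on $\mathbb R$.*

*Proof.* Otherwise there are such polynomials $\phi_k$ whose coefficients of degrees $3,\dots,r$ tend to zero, while $\inf\phi_k\to-\infty$. By (Q1), the set $\{\phi_k\le0\}$ is an interval with left endpoint $0$. Let $T_k\in(0,\infty]$ be its right endpoint. After passing to a subsequence, either $T_k\to\infty$ or $T_k$ is bounded.

Suppose $T_k\to\infty$. Divide $\phi_k$ by the largest absolute value of its coefficients, which is at least $1$. A subsequence converges to a nonzero $\phi$ with $\phi(0)=0$, and $\phi\in\mathcal Q$ by Lemma 3.6. Since $\phi\ge0$ on $(-\infty,0]$ and $\phi\le0$ on $[0,\infty)$, its degree is odd. By Lemma 3.6, this degree is at most $\mu\le r$. But the terms of $\phi$ of degree at most $r$ form a multiple of $-t+t^2/2$, which cannot have odd degree. This is a contradiction.

Suppose $T_k$ is bounded. The polynomials $\phi_k(T_kt)/|\min\phi_k|$ map $[0,1]$ onto $[-1,0]$, so a subsequence converges to some $\phi\in\mathcal Q$. All its coefficients of degree at most $r$ vanish. Since $\phi\ge0$ on $(-\infty,0]$ and $\phi\le0$ on $[0,1]$, its lowest term has odd degree $m>r\ge\mu$. This contradicts Lemma 3.6. □

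**Theorem 3.8** (Threshold order in the Mond–Weir block). *Let $n\ge1$ and $2\le r\le d-1$, and let $\mu$ be given by (3.19).*

(i) *If $r<\mu$, then every M-valid rule of order $r$ on $\mathbb R^n$ has $B_M(\psi,u)=-\infty$ for every regular quadratic $\psi$ and every $u\ne\bar x$.*

(ii) *If $r\ge\mu$, there is $\sigma_0>0$, depending only on $d$, such that the damped rule is M-valid for $0<\sigma\le\sigma_0$. It then satisfies $\limsup_{u\to\bar x}L_M(\psi,u)\le1/\sigma$ for every regular $\psi\in\mathcal P_d$.*

*Proof.* (i) Let $K>0$. For $n\ge2$, put
$$\tilde\psi=\psi+K\big(\psi-\psi(u)\big)^\mu.\tag{3.22}$$
Since $\mu$ is odd, this is the convex function $\psi$ followed by a function with positive derivative. It is therefore pseudoconvex, and its degree is $2\mu\le d$. For $n=1$, put
$$\tilde\psi(x)=\psi(x)+K\int_u^x\psi'(t)(t-u)^{d-2}\,dt.\tag{3.23}$$
This has degree $d$, and it is pseudoconvex because its derivative has the sign of $x-\bar x$.

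In both cases $\tilde\psi$ and $\psi$ have the same derivatives at $u$ up to order $\mu-1\ge r$. Thus
$$B_M(\psi,u)=B_M(\tilde\psi,u)\le\tilde\psi(\bar x),$$
and the right side tends to $-\infty$ as $K\to\infty$.

(ii) Take $\varepsilon$ and $\Theta$ from Lemma 3.7, and choose $\sigma_0\le1$ with $\sigma_0^2\le32\varepsilon$ and $2\Theta\sigma_0\le1$. For fixed $d$ there are only two classes $\mathcal Q$ and finitely many $r$, so one choice serves for all $n$ and $r$.

Let $\psi\in\mathcal P_d$ and $x\ge0$, and suppose that $a=a(\psi,u,q)$ satisfies $a\ge0$ and $u^Ta\le0$. Then $a^T(x-u)\ge0$. We must show that $\psi(x)\ge V$. If $\nabla\psi(u)^T(x-u)\ge0$, pseudoconvexity gives $\psi(x)\ge\psi(u)\ge V$. This covers the case $h=0$.

Otherwise $A$ is positive definite. Put $e=(x-u)/\|x-u\|$ and $\nu=-\nabla\psi(u)^Te>0$. From $a^Te\ge0$ we get
$$\nu\le\nabla h(q)^Te\le\omega'(\|q\|).\tag{3.24}$$
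The polynomial
$$\phi(t)=\nu^{-2}\big(\psi(u+t\nu e)-\psi(u)\big)=-t+\tfrac12t^2+\sum_{j\ge3}b_jt^j$$
belongs to $\mathcal Q$. Indeed, for $n\ge2$ the restriction of $\psi$ to any plane through this line has a Hessian of rank two at $u$, so it is not a ridge function. By (2.5), (2.6) and (3.24),
$$|b_j|\le(\gamma\nu)^{j-2}\le\sigma^2/32\le\varepsilon,\qquad3\le j\le r.$$
Lemma 3.7 and (2.6) now give
$$\psi(x)\ge\psi(u)-\Theta\nu^2\ge\psi(u)-\frac{\omega'(\|q\|)^2}{2\sigma}\ge V.\tag{3.25}$$
So the rule is M-valid. The bound on the loss is Lemma 3.3. □

## 4. Special Cases

We record some consequences of Section 3.

(i) If $h=0$, then (HP) and (HD) form a first-order mixed pair of the type studied in [3, 4]. Its feasible solutions remain feasible for every rule, with $p^i=q^i=0$ and the same objective values. For admissible data, first-order solutions with equal values therefore remain optimal under any valid rules.

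(ii) If $h(q)=\frac12q^T\nabla^2\psi(u)q$ and the sign constraints are omitted, we obtain the programs (SMNP) and (SMND) of [8]. This rule is neither W-valid nor M-valid. For example,
$$\psi(t)=-t+\tfrac12t^2-\tfrac29t^3+\tfrac1{27}t^4$$
is convex, since $\psi''=(1-2t/3)^2$. The choice $u=0$, $q=1$ gives $a=0$ and $V=-1/2$, while $\psi(3)=-3/2$. So the second-order hypotheses of [8] cannot be replaced by ordinary convexity.

(iii) If $r=2$, the damped rule multiplies each positive definite Hessian by $\sigma$ and replaces every other Hessian by zero. It is W-valid exactly when $\sigma\le8/(d(d+2))$. In particular, every W-valid second-order rule for quartics has asymptotic loss at least $3$.

(iv) If $r=2$, some damped rule is M-valid exactly when $d=4$ and $n\ge2$. The first inequality in (3.25) does not use $x\ge0$, and so there is an absolute constant $\Theta$ with
$$\psi(u)-\inf_{\mathbb R^n}\psi\le\Theta\,\nabla\psi(u)^T\nabla^2\psi(u)^{-1}\nabla\psi(u)$$
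for every pseudoconvex quartic in at least two variables, at every $u$ where the Hessian is positive definite. By (3.22) and (3.23), there is no such constant for quartics in one variable, or for sextics in any dimension.

(v) Fix $\ell>1$ and let $d\to\infty$. By Theorems 3.2 and 3.4, the least order of a W-valid rule with asymptotic loss at most $\ell$ is
$$\Big(\sqrt{1-\sqrt{1-1/\ell}}+o(1)\Big)\,d.$$
Certifying the error within a factor of two thus requires derivatives up to order about $0.541\,d$.

(vi) If a rule of fixed order is W-valid for every $d$, then $L_W(\psi,u)\to\infty$ as $u\to\bar x$ for every regular convex polynomial $\psi$.

## 5. Concluding Remarks

The proofs of Theorems 3.4(i) and 3.8(i) use only that the bound is valid on the class and is determined by the derivatives of order at most $r$ at one point. They therefore apply to every dual with these two properties, whatever its algebraic form. This includes the single-objective case of any such extension of [8] along the lines of [9]. Several objectives have not been treated here.

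The constant $\sigma_0$ in Theorem 3.8(ii) comes from compactness, and we have not computed it. The best loss in the Mond–Weir block at and above the threshold remains open, even for quartics in two variables.

## References

[1] G. B. Dantzig, E. Eisenberg, and R. W. Cottle, "Symmetric dual nonlinear programs," *Pacific Journal of Mathematics*, vol. 15, pp. 809–812, 1965.

[2] B. Mond and M. Schechter, "Nondifferentiable symmetric duality," *Bulletin of the Australian Mathematical Society*, vol. 53, no. 2, pp. 177–188, 1996.

[3] S. Chandra, I. Husain, and Abha, "On mixed symmetric duality in mathematical programming," *Opsearch*, vol. 36, no. 2, pp. 165–171, 1999.

[4] X. M. Yang, K. L. Teo, and X. Q. Yang, "Mixed symmetric duality in nondifferentiable mathematical programming," *Indian Journal of Pure and Applied Mathematics*, vol. 34, no. 5, pp. 805–815, 2003.

[5] O. L. Mangasarian, "Second- and higher-order duality in nonlinear programming," *Journal of Mathematical Analysis and Applications*, vol. 51, no. 3, pp. 607–620, 1975.

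[6] S. H. Hou and X. M. Yang, "On second-order symmetric duality in nondifferentiable programming," *Journal of Mathematical Analysis and Applications*, vol. 255, no. 2, pp. 491–498, 2001.

[7] T. R. Gulati and S. K. Gupta, "Wolfe type second-order symmetric duality in nondifferentiable programming," *Journal of Mathematical Analysis and Applications*, vol. 310, no. 1, pp. 247–253, 2005.

[8] R. P. Agarwal, I. Ahmad, S. K. Gupta, and N. Kailey, "Generalized second-order mixed symmetric duality in nondifferentiable mathematical programming," *Abstract and Applied Analysis*, vol. 2011, Article ID 103597, 2011.

[9] R. P. Agarwal, I. Ahmad, and A. Jayswal, "Higher order symmetric duality in nondifferentiable multi-objective programming problems involving generalized cone convex functions," *Mathematical and Computer Modelling*, vol. 52, no. 9-10, pp. 1644–1650, 2010.

[10] I. Ahmad, K. Verma, and S. Al-Homidan, "Mixed type nondifferentiable higher-order symmetric duality over cones," *Symmetry*, vol. 12, no. 2, Article 274, 2020.

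[11] A. A. Ahmadi, A. Chaudhry, and J. Zhang, "Higher-order Newton methods with polynomial work per iteration," *Advances in Mathematics*, vol. 452, 2024; arXiv:2311.06374.

[12] L. Slot, D. Steurer, and M. Wiedmer, "Hesse's redemption: efficient convex polynomial programming," arXiv:2511.03440, 2025.

[13] L. ter Voert and E. de Klerk, "Further analysis and extension of the higher-order Newton method of Ahmadi, Chaudhry, and Zhang," arXiv:2609.01001, 2026.

[14] A. A. Ahmadi, A. Olshevsky, P. A. Parrilo, and J. N. Tsitsiklis, "NP-hardness of deciding convexity of quartic polynomials and related problems," *Mathematical Programming*, vol. 137, pp. 453–476, 2013.

[15] S. Smale, "Newton's method estimates from data at one point," in *The Merging of Disciplines: New Directions in Pure, Applied, and Computational Mathematics*, pp. 185–196, Springer, 1986.

[16] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.

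[17] G. Szegő, *Orthogonal Polynomials*, 4th edition, American Mathematical Society, 1975.

[18] G. G. Lorentz, "Approximation by incomplete polynomials (problems and results)," in *Padé and Rational Approximation*, pp. 289–302, Academic Press, 1977.

[19] D. S. Moak, E. B. Saff, and R. S. Varga, "On the zeros of Jacobi polynomials $P_n^{(\alpha_n,\beta_n)}(x)$," *Transactions of the American Mathematical Society*, vol. 249, pp. 159–162, 1979.
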